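\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\begin{document}

\title{Cohesion of Nonreciprocal Swarms under Strong Repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study the ultimate size of a first-order swarm in $R^n$ with nonsymmetric coupling weights. For linear attraction, Gaussian repulsion of gain $b$ and any strongly connected coupling, we give an explicit bound in which the term linear in $b$ involves only the unreciprocated part of the weights. For a fixed coupling whose links are all two-way, however unequal their weights, the worst-case ultimate diameter has order $\sqrt{\ln b}$, whereas the earlier bound has order $b$. With one-way links the order $b$ can be attained. We then consider all continuous radial forces that repel below some distance and attract above it. Such a force makes every connected two-way swarm cohesive if and only if the attraction tends to infinity. It makes every rooted swarm cohesive if and only if, in addition, the repulsion is bounded.

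\section{Introduction}

Animals in a flock or a school approach distant companions and avoid close ones, and the same two rules are widely used to coordinate robots. Two individuals seldom respond to each other with equal strength, and one may not perceive the other at all. Such a swarm need not dissipate any energy, and its internal forces can propel it. It is then unclear how large it can become, especially when the repulsion is made strong in order to prevent collisions.

Gazi and Passino \cite{GP} proved aggregation for uniform coupling, and Chu, Wang and Chen treated symmetric coupling \cite{CWC} and detailed balance \cite{CWC2}. The Peking University swarm group \cite{PKU} allowed every connected coupling whose row sums equal the corresponding column sums, and obtained a bound proportional to the repulsion gain. Li \cite{Li} studied more general directed topologies. With linear attraction and bounded repulsion, the model is a linear consensus system with a bounded input. Cohesion on every rooted graph therefore also follows from consensus theory \cite{Mo,SJ}, again with a bound proportional to the repulsion. Yu et al.\ \cite{Yu} considered nonlinear profiles, noise, and a limited-sensing model with unbounded repulsion. Chen \cite{Chen} allowed singular repulsion and fading attraction for reciprocal interactions, where the system is a gradient flow.

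In this paper we improve the theorem of \cite{PKU} by using the direction of the repulsion as well as its magnitude. For a fixed connected two-way coupling, this reduces the dependence on the repulsion gain from $b$ to the optimal order $\sqrt{\ln b}$, with no balance condition. We also determine exactly which attraction/repulsion laws, in the class of Assumption 1 below, give cohesion on all connected two-way networks, and which give it on all rooted networks. We are not aware of earlier results of either kind.

Section 2 describes the model. Section 3 proves the size estimate, and Section 4 treats general forces. Section 5 gives the examples that establish sharpness and necessity, and Section 6 concludes.

\section{Anisotropic Swarms}

The positions $x^1,\dots,x^N\in R^n$ of $N\ge2$ agents satisfy
\begin{equation}
\dot x^i=\sum_{j=1}^N w_{ij}f(x^i-x^j),\qquad f(y)=-h(\|y\|)\frac{y}{\|y\|},\quad f(0)=0, \label{model}
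\end{equation}
where $W=[w_{ij}]$ is nonnegative with zero diagonal. Positive values of $h$ are attractive. The law used in \cite{GP,PKU} is
\begin{equation}
h(r)=ar-\varphi(r),\qquad \varphi(r)=br\exp(-r^2/c),\qquad b>a>0,\ c>0. \label{gauss}
\end{equation}
It changes sign at $\delta=\sqrt{c\ln(b/a)}$. Put $R=\max\{\delta,\sqrt{c/2}\}$ and $\beta=b\sqrt{c/2}\exp(-1/2)$. The function $\varphi$ has its maximum at $\sqrt{c/2}$ and decreases afterwards, and $h(R)\ge0$. Hence
\begin{equation}
0\le\varphi\le\beta,\qquad \varphi(r)\le aR\quad\text{for } r\ge R. \label{phi}
\end{equation}

There is a \emph{link} from $i$ to $j$ if $w_{ij}>0$. We call $W$ \emph{rooted} if some agent can be reached along links from all the others, and \emph{strongly connected} if every agent can. We call it \emph{balanced} if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$, and \emph{two-way} if $w_{ij}>0$ implies $w_{ji}>0$. Let $d_i=\sum_jw_{ij}$ and $d=\max_id_i$, and let $w_-$ be the smallest positive weight.

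Write $r_{ij}=\|x^i-x^j\|$ and $D=\max_{i,j}r_{ij}$. A \emph{solution} is a locally absolutely continuous curve on $[0,\infty)$ that satisfies (\ref{model}) almost everywhere. The swarm is \emph{cohesive} if there is a constant $\rho$ such that every solution satisfies $D(t)\le\rho$ for all sufficiently large $t$.

\textbf{Remark 1}: Theorem 1 of \cite{PKU} assumes (\ref{gauss}) and a balanced $W$ with $W+W^T$ irreducible. Such a matrix is strongly connected. The conclusion is that eventually
\begin{equation}
\Big(\sum_i\|x^i-\overline x\|^2\Big)^{1/2}\le\rho_0=\frac{4\beta M}{a\lambda_2}. \label{old}
\end{equation}
Here $\overline x$ is the mean position, $M=\sum_id_i$, and $\lambda_2$ is the second smallest eigenvalue of $L+L^T$, with $L=\mathrm{diag}(d_i)-W$.

\section{Main Results}

Let $W$ be strongly connected. For a nonempty proper set $S$ of agents put $w(S)=\sum_{i\in S,\,j\notin S}w_{ij}$, and define
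$$
\omega=\min_Sw(S),\qquad K=\max_S\frac{w(S^c)}{w(S)},\qquad \nu_\Lambda=\max_i\sum_j(w_{ij}-\Lambda w_{ji})^+ .
$$
Then $0<\omega\le d$ and $K\ge1$, with $K=1$ for balanced $W$. The number $K$ is the cut-balance constant of \cite{HT}. The number $\nu_\Lambda$ measures the weight that is not reciprocated even within a factor $\Lambda$.

\medskip
\textbf{Theorem 1}: Let $W$ be strongly connected and let $h$ be given by (\ref{gauss}). Choose any $\Lambda>K$ and put $\varepsilon=1-K/\Lambda$. Then every solution of (\ref{model}) satisfies $D(t)\le\rho_*$ for all sufficiently large $t$, where
\begin{equation}
\rho_*=\frac{4\Lambda^{\lfloor N/2\rfloor-1}}{\varepsilon^3\omega}\Big(3NdR+\frac{\beta}{a}\,\nu_\Lambda\Big). \label{new}
\end{equation}
Moreover, with $\gamma=\varepsilon^2\omega\Lambda^{1-\lfloor N/2\rfloor}$,
$$
D(t)\le\rho_*+\frac2\varepsilon\big(D(0)+2NR\big)\exp(-a\gamma t),\qquad t\ge0 .
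$$
In particular, if $W$ is two-way and $\Lambda$ exceeds $w_{ij}/w_{ji}$ on every link, then $\nu_\Lambda=0$ and $\rho_*/R$ does not depend on $a$, $b$, $c$ or $n$.
\medskip

We first construct a Lyapunov function for points on a line. Hendrickx and Tsitsiklis \cite{HT} showed that a sum of the ordered positions with geometric weights is monotone under cut-balanced attraction. Repulsion moves this sum in the wrong direction. We evaluate it after spreading the points apart by a weighted isotonic regression \cite{BBBB}, a projection also used in the theory of sticky particles \cite{NS}. With a suitable choice of norm, this reverses the geometric weights inside each cluster, which is where the repulsion acts.

Fix $\Lambda>1$ and $R>0$, and let $\pi_k=\Lambda^{-k}/\sum_{l=1}^N\Lambda^{-l}$. Given a list $y$ of $N$ real numbers, label them so that $y_1\ge\dots\ge y_N$. Let $\hat y$ be the unique minimizer of
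$$
\sum_k\Lambda^k(\hat y_k-y_k)^2\quad\text{subject to}\quad \hat y_k-\hat y_{k+1}\ge R\quad(1\le k<N),
$$
and set
$$
F(y)=\sum_k\pi_k\hat y_k,\qquad V(y)=F(y)+F(-y).
$$
Cut $\{1,\dots,N\}$ between $k$ and $k+1$ whenever $\hat y_k-\hat y_{k+1}>R$, and call the resulting intervals \emph{blocks}. On a block $\{k_0,\dots,k_1\}$ put $p_k=\pi_{k_0+k_1-k}$. Then $\sum_kp_k=1$, and for $k<l$,
\begin{equation}
\begin{array}{ll}
p_l\ge\Lambda p_k&\text{if $k$ and $l$ lie in the same block},\\[2pt]
p_k\ge\pi_m\ge\Lambda p_l&\text{if a block ends at $m$ and } k\le m<l.
\end{array} \label{p}
\end{equation}

\textbf{Lemma 1}:
\begin{enumerate}
\item[(i)] Each block satisfies $y_{k_0}-y_{k_1}\le(k_1-k_0)R$, and $y_{k_1}-y_{k_1+1}>R$ if $k_1<N$.
\item[(ii)] $\frac12(1-\Lambda^{-1})(y_1-y_N)\le V(y)\le y_1-y_N+2(N-1)R$.
\item[(iii)] If $y(t)$ is locally absolutely continuous, so is $F(y(t))$, and $\dot F=\sum_kp_k\dot y_k$ almost everywhere. Here the labels and blocks are those at time $t$.
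\end{enumerate}

\begin{proof}
For a block $B=\{k_0,\dots,k_1\}$, the constraints allow us to raise $\hat y_{k_0}$ slightly, to lower $\hat y_{k_1}$ slightly, or to shift the whole block slightly either way. Minimality therefore gives
\begin{equation}
\hat y_{k_0}\ge y_{k_0},\qquad \hat y_{k_1}\le y_{k_1},\qquad \sum_{k\in B}\Lambda^k(\hat y_k-y_k)=0. \label{kkt}
\end{equation}
The two inequalities, applied to $B$ and to the next block, prove (i).

They also give $\hat y_k=\hat y_{k_1}+(k_1-k)R\le y_k+(N-1)R$. Adding to $\hat y$ a positive multiple of the decreasing sequence $\Lambda^{-k}\pi_k$ preserves the constraints, so minimality gives $\sum_k\pi_k(\hat y_k-y_k)\ge0$. Thus $0\le F(y)-\sum_k\pi_ky_k\le(N-1)R$, and $0\le V-V_0\le2(N-1)R$ for
$$
V_0=\sum_{k\le N/2}(\pi_k-\pi_{N+1-k})(y_k-y_{N+1-k}).
$$
All terms are nonnegative, so $(\pi_1-\pi_N)(y_1-y_N)\le V_0\le y_1-y_N$. Now (ii) follows from
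$$
\pi_1-\pi_N=(1-\Lambda^{-1})\frac{1-\Lambda^{1-N}}{1-\Lambda^{-N}}\ge(1-\Lambda^{-1})\frac{N-1}{N}.
$$

Sorting and projection onto a closed convex set are Lipschitz maps, so $F$ is Lipschitz. By (\ref{kkt}), for $k\in B$ the number $\hat y_k$ equals $\sum_{l\in B}\Lambda^ly_l/\sum_{l\in B}\Lambda^l$ plus a constant depending only on $k$ and $B$. On $B$, the numbers $p_l$ are proportional to $\Lambda^l$ and have the same sum as the $\pi_l$. Hence $F(y)$ equals $\sum_lp_ly_l$ plus a constant determined by the blocks. As the labelling and the blocks vary, only finitely many affine functions $\ell$ arise in this way. For each of them, the locally absolutely continuous function $F(y(t))-\ell(y(t))$ has derivative zero almost everywhere on its zero set. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem 1]
Fix a unit vector $u$ and apply the construction to $y_i=u^Tx^i$. At a given time, label the agents in decreasing order of $y_i$, and put $z_m=y_m-y_{m+1}$. By Lemma 1(iii), $\dot F=aA+B$ almost everywhere, where
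$$
A=\sum_{k,l}p_kw_{kl}(y_l-y_k),\qquad B=\sum_{k,l}p_kw_{kl}\,\varphi(r_{kl})\frac{y_k-y_l}{r_{kl}}.
$$
Here and below, terms with $r_{kl}=0$ are omitted. Note that $|y_k-y_l|\le r_{kl}$.

To estimate the attraction, write
$$
A=\sum_{m=1}^{N-1}C_mz_m,\qquad C_m=\sum_{k\le m<l}(p_lw_{lk}-p_kw_{kl}).
$$
If a block ends at $m$, then (\ref{p}) gives, for $S=\{1,\dots,m\}$,
$$
C_m\le\pi_m\big(\Lambda^{-1}w(S^c)-w(S)\big)\le-\varepsilon\omega\pi_m .
$$
For every other $m$ we have $C_m\le d\le2d-\varepsilon\omega\pi_m$, and by Lemma 1(i) these gaps have total length at most $(N-1)R$. Therefore
$$
A\le2d(N-1)R-\varepsilon\omega\sum_m\pi_mz_m .
$$

Next consider the repulsion. Agents in different blocks are more than $R$ apart, so by (\ref{phi}) such pairs contribute at most $adR$ to $B$ in total. By (\ref{p}), a pair $k<l$ in the same block contributes
$$
\varphi(r_{kl})\frac{y_k-y_l}{r_{kl}}(p_kw_{kl}-p_lw_{lk})\le\beta p_k(w_{kl}-\Lambda w_{lk})^+ .
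$$
Thus $B\le adR+\beta\nu_\Lambda$, and
$$
\dot F\le2aNdR+\beta\nu_\Lambda-a\varepsilon\omega\sum_m\pi_mz_m .
$$
The same estimate for $-u$ has $\pi_{N-m}$ in place of $\pi_m$. Since $\pi_1\ge1-\Lambda^{-1}\ge\varepsilon$, we have $\pi_m+\pi_{N-m}\ge\varepsilon\Lambda^{1-\lfloor N/2\rfloor}$. Adding the two estimates, and then using Lemma 1(ii) and $\gamma\le d$, we get
\begin{align*}
\dot V&\le4aNdR+2\beta\nu_\Lambda-a\gamma(y_1-y_N)\\
&\le(6N-2)adR+2\beta\nu_\Lambda-a\gamma V .
\end{align*}
Gronwall's inequality and Lemma 1(ii) yield
$$
y_1(t)-y_N(t)\le\frac2\varepsilon\big(D(0)+2NR\big)\exp(-a\gamma t)+\frac4{\varepsilon\gamma}\Big((3N-1)dR+\frac\beta a\nu_\Lambda\Big).
$$
The maximum of the left side over $u$ is $D(t)$, and the last term is strictly less than $\rho_*$. This proves both estimates. For two-way $W$, the largest ratio $w_{ij}/w_{ji}$ is at least $K$, which gives the final assertion.
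\end{proof}

\textbf{Remark 2}: Fix $a$, $c$ and a strongly connected two-way $W$. As $b\to\infty$, Theorem 1 gives an ultimate diameter $O(\sqrt{\ln b})$, while (\ref{old}), when it applies, grows linearly in $b$. Our order is optimal for every such $W$, since dividing the agents between two points at distance $\delta$ gives an equilibrium. Example 1 shows that the exponential factor in (\ref{new}) and the factor $1/\omega$ are needed. Example 2 shows that the term containing $\beta$ is needed, even for balanced $W$.

\textbf{Remark 3}: For moderate $b$ and large $N$, a spectral bound can be smaller than (\ref{new}). For balanced $W$ one may use (\ref{new}) together with the following routine sharpening of (\ref{old}). Let $E^2=\sum_i\|x^i-\overline x\|^2$. The velocity of $\overline x$ drops out of its derivative, so
$$
\tfrac12\tfrac{d}{dt}E^2=\sum_i(x^i-\overline x)^T\dot x^i\le-\tfrac12a\lambda_2E^2+\beta\Big(\sum_id_i^2\Big)^{1/2}E .
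$$
Hence $\limsup_{t\to\infty} E\le\rho_0(\sum_id_i^2)^{1/2}/(2M)\le\rho_0/2$.

\textbf{Remark 4}: The proof of Theorem 1 uses only the properties (\ref{phi}) of $\varphi$. It also applies to measurable time-dependent weights, provided $d$, $K$ and $\nu_\Lambda$ are replaced by uniform upper bounds and $\omega$ by a positive uniform lower bound.

\section{Extensions}

The extension given in \cite{PKU} retains linear attraction and bounded repulsion. We now drop both requirements.

\medskip
\textbf{Assumption 1}. The function $h$ is continuous on $(0,\infty)$, and for some $\delta>0$ it is negative on $(0,\delta)$ and positive on $(\delta,\infty)$.
\medskip

No monotonicity or growth condition is imposed. In the next two theorems the dimension $n\ge1$ is fixed, and $W$ ranges over matrices of all sizes. We write $\int\cdot\,du$ for the average over the unit sphere, and $m_n=\int|u_1|\,du>0$.

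\medskip
\textbf{Theorem 2}: Under Assumption 1, the swarm (\ref{model}) is cohesive for every strongly connected two-way $W$ if and only if $h(r)\to\infty$ as $r\to\infty$. In that case the ultimate bound can be chosen to depend only on $W$, $n$ and the restriction of $h$ to $[\delta,\infty)$.

\begin{proof}
Necessity is proved in Example 3. Suppose that $h(r)\to\infty$. Use Lemma 1 with $R=\delta$ and with $\Lambda$ equal to twice the largest ratio $w_{ij}/w_{ji}$ on a link. For $y_i=u^Tx^i$ we have, almost everywhere,
$$
\dot F=-\sum_{k<l}h(r_{kl})\,s_{kl}\,q_{kl},\qquad s_{kl}=\frac{|y_k-y_l|}{r_{kl}},\quad q_{kl}=p_kw_{kl}-p_lw_{lk},
$$
where the sum is over linked pairs. By (\ref{p}), $-d\le q_{kl}\le0$ within a block, and $q_{kl}\ge q_0:=\pi_Nw_-/2$ between different blocks.

A pair with $r_{kl}\le\delta$ lies in one block and has $h(r_{kl})\le0$. Its contribution is therefore nonpositive, however strong the repulsion. A pair with $r_{kl}>\delta$ contributes at most
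$$
h(r_{kl})\Big(-q_0s_{kl}+(q_0+d)\frac{N\delta}{r_{kl}}\Big).
$$
This is immediate between blocks, and within a block it follows from $s_{kl}\le N\delta/r_{kl}$. The last expression does not depend on the labelling, and for a fixed pair of agents the average of $s_{kl}$ over $u$ is $m_n$. Put $\overline F=\int F\,du$. Integrating in $t$ and averaging over $u$, we find that almost everywhere
$$
\frac{d\overline F}{dt}\le\sum\psi(r_{ij}),\qquad \psi(r)=h(r)\Big(-q_0m_n+(q_0+d)\frac{N\delta}{r}\Big),
$$
where the sum is over linked pairs with $r_{ij}>\delta$.

The function $\psi$ is continuous on $[\delta,\infty)$ and tends to $-\infty$, so it is bounded above. Some link has length at least $D/(N-1)$. Hence there is a $D_0$, depending only on the stated data, such that $d\overline F/dt\le-1$ at almost every time when $D\ge D_0$. Since $\overline F=\frac12\int V\,du$ and $\Lambda\ge2$, Lemma 1(ii) gives
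$$
m_nD/8\le\overline F\le D/2+N\delta .
$$
Thus eventually $\overline F\le D_0/2+N\delta$, and $D\le(4D_0+8N\delta)/m_n$.
\end{proof}

One-way links change the answer.

\medskip
\textbf{Theorem 3}: Under Assumption 1, the following are equivalent.
\begin{enumerate}
\item[(a)] The swarm (\ref{model}) is cohesive for every rooted $W$.
\item[(b)] It is cohesive for every strongly connected balanced $W$.
\item[(c)] The function $h$ is bounded below, and $h(r)\to\infty$ as $r\to\infty$.
\end{enumerate}

\begin{proof}
Clearly (a) implies (b), and Examples 3 and 4 show that (b) implies (c). Assume (c) and let $W$ be rooted. We show that the convex hull of a large swarm loses a corner within unit time. As in consensus proofs \cite{Mo}, we pass along paths to a root. The coefficients $h(r)/r$ need not be bounded above or away from zero at large distances, so the estimates are localized near the corner.

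Put $\mu=d\sup(-h)$, $h^*(r)=\sup_{(0,r]}h^+$ and $h_*(r)=\inf_{[r,\infty)}h$. Then $h^*$ is finite and $h_*(r)\to\infty$. For any vector $u$ let $G(u,t)=\max_iu^Tx^i(t)$. Attraction cannot move an agent attaining this maximum forward in the direction $u$, so
\begin{equation}
G(u,t')\le G(u,t)+\mu\|u\|(t'-t),\qquad t'\ge t. \label{G}
\end{equation}
The average $\overline G(t)=\int G(u,t)\,du$ satisfies $m_nD/2\le\overline G\le D/2$. We claim that there is a $D_0$, independent of the solution, such that
\begin{equation}
D(0)\ge D_0\quad\Longrightarrow\quad\overline G(1)\le\overline G(0)-1. \label{drop}
\end{equation}
Applying (\ref{G}) and (\ref{drop}) at successive integer times then gives $\overline G(t)\le D_0/2+2\mu$ for all large $t$, which proves (a).

\emph{Step 1: two corners.} For a unit vector $v$, the measure of the set of unit vectors $u$ with $|u^Tv|<\kappa$ tends to zero with $\kappa$. So there is $\kappa=\kappa(N,n)\in(0,1]$ such that every initial configuration admits a unit vector $u_0$ with
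$$
|u_0^T(x^i(0)-x^j(0))|\ge\kappa r_{ij}(0)\quad\text{for all }i,j.
$$
Let $z$ and $z'$ be the initial positions that maximize and minimize $u_0^Tx$. For $t\in[0,1]$ define
$$
\zeta_i=2\mu+u_0^T(z-x^i),\qquad\zeta_i'=2\mu+u_0^T(x^i-z').
$$
Then $\zeta_i+\zeta_i'\ge\kappa D(0)$. For every vector $u$ with $\|u-u_0\|\le\kappa$ we have $G(u,0)=u^Tz$, so (\ref{G}) gives $u^T(x^i(t)-z)\le2\mu$. Maximizing over these $u$, we obtain
\begin{equation}
\kappa\|x^i-z\|\le\zeta_i,\qquad\text{and hence}\qquad|\zeta_i-\zeta_j|\le r_{ij}\le(\zeta_i+\zeta_j)/\kappa . \label{cone}
\end{equation}
The same holds for $z'$ and $\zeta'$.

\emph{Step 2: an agent near a corner rarely has a distant neighbor.} Let $w_{ij}>0$, $s>0$ and $s'>3s+\delta$. We have
$$
\dot\zeta_i=\sum_kw_{ik}h(r_{ik})\frac{\zeta_k-\zeta_i}{r_{ik}} .
$$
Suppose that $\zeta_i<s$. The repulsive terms sum to at least $-\mu$. An attractive term is negative only if $\zeta_k<\zeta_i$, and then $r_{ik}\le2s/\kappa$ by (\ref{cone}). If $\zeta_j\ge s'$, then (\ref{cone}) gives $r_{ij}\ge s'-s>\delta$ and $(\zeta_j-\zeta_i)/r_{ij}\ge\kappa/2$. Therefore, almost everywhere on $[0,1]$,
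$$
\frac d{dt}\min\{\zeta_i,s\}\ge-\mu-d\,h^*(2s/\kappa)+\frac{\kappa w_-}2h_*(s'-s)\,\mathbf 1_{\{\zeta_i<s,\ \zeta_j\ge s'\}} .
$$
Since $0\le\min\{\zeta_i,s\}\le s$, integration gives
\begin{equation}
\big|\{t\in[0,1]:\zeta_i<s,\ \zeta_j\ge s'\}\big|\le\frac{2\big(s+\mu+d\,h^*(2s/\kappa)\big)}{\kappa w_-h_*(s'-s)} . \label{meas}
\end{equation}
For fixed $s$, the right side tends to zero as $s'\to\infty$. The same estimate holds for $\zeta'$.

\emph{Step 3: one corner is vacated.} Let $\sigma>0$ be the normalized measure of the spherical cap $\|u-u_0\|\le\kappa/2$, and put $s_0=(6\mu+2)/\sigma$. Choose $s_1,\dots,s_{N-1}$ successively, with $s_{m+1}>3s_m+\delta$, so that the right side of (\ref{meas}) is at most $1/(4N^3)$ for $(s,s')=(s_m,s_{m+1})$. Put $D_0=2s_{N-1}/\kappa$, and suppose that $D(0)\ge D_0$.

There is a time $t_0\in[0,1]$ outside the sets in (\ref{meas}) for all links, all these levels and both corners. If some $\zeta_i(t_0)<s_0$, then following a path of at most $N-1$ links to a fixed root $o$ gives $\zeta_o(t_0)<s_{N-1}$. Likewise, if some $\zeta_i'(t_0)<s_0$, then $\zeta_o'(t_0)<s_{N-1}$. These cannot both happen, because $\zeta_o+\zeta_o'\ge2s_{N-1}$. By symmetry we may assume that $\zeta_i(t_0)\ge s_0$ for all $i$. For $u$ in the cap, (\ref{cone}) gives, at time $t_0$,
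$$
u^T(x^i-z)\le2\mu-\zeta_i+\frac\kappa2\|x^i-z\|\le2\mu-\frac{s_0}2 .
$$
By (\ref{G}), $G(u,1)-G(u,0)$ is at most $3\mu-s_0/2$ on the cap and at most $\mu$ elsewhere. Its average is at most $3\mu-\sigma s_0/2=-1$, which is (\ref{drop}).
\end{proof}

\textbf{Remark 5}: When $f$ is discontinuous at the origin, we make no claim about continuing a trajectory through a collision. The sufficiency proofs also keep $D$ bounded on any finite interval of existence. Under their hypotheses, a trajectory can therefore fail to be global only if two linked agents come arbitrarily close in finite time.

\section{Examples}

All the examples lie on a line, so they apply in every dimension. They are symmetric about the origin, and we describe the right half, with coordinates $\xi_i$. The left half is its mirror image and has the same weights. One agent, called the \emph{bridge}, is linked to its mirror image in both directions with weight $\eta$. There are no other links between the halves. The examples use the self-propulsion of nonreciprocal clusters, which is seen in the simulations of \cite{PKU} and is familiar in active matter \cite{SG}.

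\medskip
\textbf{Example 1} (the factor $\Lambda^{N/2}/\omega$). Under Assumption 1, continuity gives an $r\in(\delta/2,\delta)$ with $h(2r)=-h(r)=:H>0$. Take three agents with $\xi_2-\xi_1=\xi_3-\xi_2=r$ and the balanced two-way weights
$$
w_{12}=1,\qquad w_{21}=w_{23}=2,\qquad w_{32}=w_{31}=3,\qquad w_{13}=4 .
$$
The forces on agents 2 and 3 cancel, and the force on agent 1 is $3H$. With agent 1 as the bridge, we obtain an equilibrium whenever $\xi_1>0$ and
\begin{equation}
\eta\,h(2\xi_1)=3H . \label{stall}
\end{equation}

Now take (\ref{gauss}) with $Q=b/a\ge9$, and put $\alpha=r^2/\delta^2$. The equation for $r$ reads $2(1-Q^{1-4\alpha})=Q^{1-\alpha}-1$. Thus $Q^{1-\alpha}\le3$, so $\alpha\ge1/2$ and $H=2ar(1-Q^{1-4\alpha})\ge a\delta$.

Let $J\ge2$ and $\eta\le1$. Insert a chain of $m\ge0$ agents between the origin and agent 1, and make the innermost agent the bridge. On each link of the chain ending at agent 1, the inner agent responds with weight $J\eta$ and the outer one with weight $\eta$. We obtain an equilibrium by choosing the gaps, going inward from agent 1, so that $h$ takes the values $3H/\eta,\ 3HJ/\eta,\dots,3HJ^m/\eta$ on them. Here $N=2m+6$, and since $h(s)\le as$,
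$$
D\ge3\delta J^{N/2-3}/\eta .
$$
On the other hand, $K\le J$, $d\le3J$ and $\omega=\eta$. Theorem 1 with $\Lambda=J(1+1/N)$ gives $\rho_*=O(N^4\delta J^{N/2}/\eta)$. So (\ref{new}) is attained up to a factor $O(N^4J^3)$, and its exponential rate in $N$ is optimal.

\medskip
\textbf{Example 2} (the term linear in $b$). Take (\ref{gauss}) with $b\ge9a$, so that $r=\sqrt{c/2}\le\delta/2$. Place agents $1,\dots,5$ at $q-2\delta$, $q-\delta$, $q-r$, $q$ and $q+\delta$. Let agent 4 be the bridge, with $\eta\le1$, and use the balanced weights
$$
w_{31}=w_{12}=w_{24}=1,\qquad w_{35}=w_{54}=\theta,\qquad w_{43}=1+\theta,\qquad\theta=\frac{h(2\delta-r)}{h(\delta+r)} .
$$
The function $h$ increases on $[\delta,\infty)$. Also $h(2\delta-r)\le2a\delta$ and $h(\delta+r)\ge a\delta(1-\exp(-2))$. Hence $\theta$, although it depends on $b/a$, stays in $[1,3]$.

Agents 1, 2 and 5 each respond to a single agent at distance $\delta$, and the two forces on agent 3 cancel. Choosing $q$ with $\eta h(2q)=(1+\theta)|h(r)|$ gives an equilibrium. Since $|h(r)|=\beta-ar\ge3\beta/4$,
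$$
D\ge2q\ge\frac{3\beta}{2a\eta}.
$$
Here $N=10$, $K=1$, $\omega=\eta$, $\nu_2\le d\le5$ and $R\le\beta/a$. Thus (\ref{new}) with $\Lambda=2$ is attained up to an absolute constant.

\medskip
\textbf{Example 3} (attraction that does not tend to infinity). Let $h$ satisfy Assumption 1 and not tend to infinity. We construct a balanced two-way swarm of six agents that is not cohesive. If $h$ is unbounded on $[\delta,\infty)$, it takes some value $h_0>0$ at arbitrarily large distances. Then (\ref{stall}) with $\eta=3H/h_0$ gives equilibria of arbitrarily large diameter.

Otherwise $\overline h=\sup h$ is finite. Let agent 1 be the bridge, and for $0<\eta\le\tau$ take
$$
w_{12}=w_{23}=1,\qquad w_{21}=w_{32}=1+\tau,\qquad w_{31}=\tau,\qquad w_{13}=2\tau .
$$
Put $g_1=\xi_2-\xi_1$, $g_2=\xi_3-\xi_2$ and $U=\int_\delta^{g_1}h+\int_\delta^{g_2}h$. Fix $U_0>0$ so small that $\{U\le U_0\}$ is a compact subset of $(\delta/2,3\delta/2)^2$ on which $h(g_1+g_2)-h(g_1)-h(g_2)\ge h(2\delta)/2$. On this set, uniformly for $\xi_1\ge\delta$,
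$$
\dot g_1=h(g_2)-2h(g_1)+O(\tau),\qquad\dot g_2=h(g_1)-2h(g_2)+O(\tau).
$$
Thus $\dot U\le-h(g_1)^2-h(g_2)^2+O(\tau)$, which is negative on $\{U=U_0\}$ once $\tau$ is fixed small enough. For sufficiently small $\eta$ we also have
$$
\dot\xi_1+\dot\xi_2+\dot\xi_3=\tau\big(h(g_1+g_2)-h(g_1)-h(g_2)\big)-\eta h(2\xi_1)\ge\tfrac12\tau h(2\delta)-\eta\overline h>0 .
$$
Start from $g_1=g_2=\delta$ and $\xi_1=3\delta$. The mean of the three coordinates increases and exceeds $\xi_1$ by less than $3\delta/2$, so $\xi_1>\delta$ and $U\le U_0$ persist. A solution, which exists locally by Peano's theorem, is therefore global, and its diameter tends to infinity.

\medskip
\textbf{Example 4} (unbounded repulsion). Let $h$ satisfy Assumption 1 with $\inf h=-\infty$. The attraction may grow arbitrarily fast. Take $w_{13}=w_{32}=w_{21}=\eta=1$, with agent 2 as the bridge. This is a strongly connected balanced swarm of six agents. With $g=\xi_2-\xi_1$ and $\ell=\xi_3-\xi_1$, its equations in the region $\xi_1>\delta$, $0<g<\delta<\ell<2\delta$ are
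$$
\dot\xi_1=h(\ell),\qquad\dot g=-h(g)-h(2\xi_1+2g)-h(\ell),\qquad\dot\ell=-h(\ell-g)-h(\ell).
$$
Take a maximal solution in this region starting from $\xi_1=2\delta$, $g=\delta/2$, $\ell=3\delta/2$. Along it, $\xi_1$ increases with bounded speed.

Consider any initial time interval on which $\xi_1$ is bounded. There $h(2\xi_1+2g)+h(\ell)$ lies between two positive constants $A_-$ and $A_+$. Since the repulsion is unbounded and $h(\delta)=0$, we can choose $0<g_-<\delta/2<g_+<\delta$ with $-h(g_-)>A_+$ and $-h(g_+)<A_-$. Then $g$ cannot leave $[g_-,g_+]$. Uniformly for such $g$, we have $\dot\ell>0$ near $\ell=\delta$ and $\dot\ell<0$ near $\ell=2\delta$. So $(g,\ell)$ stays in a compact subset of $(0,\delta)\times(\delta,2\delta)$ on that interval.

It follows that the solution is global. If $\xi_1$ were bounded on $[0,\infty)$, the same argument would bound $\dot\xi_1=h(\ell)$ below by a positive constant, a contradiction. Hence $D(t)\to\infty$, and no collision ever occurs. Agent 2 is pulled toward the other half, but it cannot pass agent 1, which does not respond to it.

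\section{Conclusions}

For a fixed connected swarm with two-way links and attraction tending to infinity, the ultimate size has a bound that depends on the range of the net repulsion and not on its strength. For the Gaussian model this gives the optimal order $\sqrt{\ln b}$. With one-way links the size can be proportional to $b$, and every unbounded repulsion satisfying Assumption 1 can split a balanced swarm of six agents. We have not optimized the polynomial factor in (\ref{new}), and we have not studied the stability of the collinear examples under transverse perturbations.

\begin{thebibliography}{99}
\bibitem{GP} V. Gazi and K. M. Passino, Stability analysis of swarms, \emph{IEEE Trans. Automat. Control} 48 (2003), 692--697.
\bibitem{CWC} T. Chu, L. Wang and T. Chen, Self-organized motion in anisotropic swarms, \emph{J. Control Theory Appl.} 1 (2003), 77--81.
\bibitem{CWC2} T. Chu, L. Wang and T. Chen, Self-organized motion in a class of anisotropic swarms: convergence vs oscillation, \emph{Proc. American Control Conference}, 2005.
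\bibitem{PKU} P. K. U. Swarm, Swarming behavior of multi-agent systems, arXiv:math/0405405, 2004.
\bibitem{Li} W. Li, Stability analysis of swarms with general topology, \emph{IEEE Trans. Syst. Man Cybern. B} 38 (2008).
\bibitem{Mo} L. Moreau, Stability of continuous-time distributed consensus algorithms, \emph{Proc. IEEE Conf. Decision and Control}, 2004.
\bibitem{SJ} G. Shi and K. H. Johansson, Robust consensus for continuous-time multiagent dynamics, \emph{SIAM J. Control Optim.} 51 (2013).
\bibitem{Yu} W. Yu, G. Chen, M. Cao, J. L\"u and H.-T. Zhang, Swarming behaviors in multi-agent systems with nonlinear dynamics, \emph{Chaos} 23 (2013).
\bibitem{Chen} X. Chen, Swarm aggregation under fading attractions, arXiv:1412.6952.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Automat. Control} 58 (2013); extended version, arXiv:1102.2361.
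\bibitem{BBBB} R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk, \emph{Statistical Inference under Order Restrictions}, Wiley, 1972.
\bibitem{NS} L. Natile and G. Savar\'e, A Wasserstein approach to the one-dimensional sticky particle system, \emph{SIAM J. Math. Anal.} 41 (2009).
\bibitem{SG} R. Soto and R. Golestanian, Self-assembly of catalytically active colloidal molecules: tailoring activity through surface chemistry, \emph{Phys. Rev. Lett.} 112 (2014).
\end{thebibliography}

\end{document}
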